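# The Complexity of Shifted Popov Forms of Rectangular Polynomial Matrices, Shift by Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing the shifted Popov form of a full rank $m\times n$ polynomial matrix of degree at most $d$, where $m<n$. For each individual shift, we prove a lower bound for deterministic and randomized algebraic algorithms over an infinite field. The bound is expressed through the exponents of rectangular matrix multiplication. A deterministic algorithm attains it over any field, up to a factor $(nd)^\varepsilon$. We also find the worst-case size of the form for each shift, up to logarithmic factors. It follows that, over an infinite field and up to factors $(nd)^\varepsilon$, the cost "one polynomial matrix product plus the size of the output" is attainable for all shifts if and only if $\omega=2$.

## 1 Introduction

Let $\mathbb K$ be a field and let $M\in\mathbb K[x]^{m\times n}$ have rank $m<n$ and degree at most $d$, with $d\ge1$. Each *shift* $s\in\mathbb Z^n$ singles out one basis of the row space of $M$, its $s$-Popov form [BLV06]. The zero shift gives the Popov form, and a steeply decreasing shift gives the Hermite form. We ask how the cost of computing this basis depends on $s$.

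Costs count operations in $\mathbb K$. We write $\omega$ for the exponent of matrix multiplication, meaning the infimum of the feasible exponents. For real $a,b,c\ge1$, let
$$\rho(a,b,c)=\lim_{N\to\infty}\mathrm{rk}\,\langle\lceil a^N\rceil,\lceil b^N\rceil,\lceil c^N\rceil\rangle^{1/N}$$
be the asymptotic rank of the product of an $a\times b$ matrix by a $b\times c$ matrix. In terms of the usual rectangular exponents, $\rho(m^\alpha,m^\beta,m^\gamma)=m^{\omega(\alpha,\beta,\gamma)}$. In cost bounds quoted from the literature, $\omega$ stands for any feasible exponent.

For square nonsingular matrices, Neiger and Vu [NV17] compute every shifted Popov form in $\tilde O(m^\omega d)$ operations. In the other direction, Sarkar and Storjohann [SS11, Thm. 22] reduce polynomial matrix multiplication to computing the Popov form.

For rectangular matrices, Neiger, Rosenkilde and Solomatov [NRS18] obtain the Popov form deterministically in $\tilde O(m^{\omega-1}nd)$ operations, matching a Las Vegas algorithm of Sarkar [Sar11]. They obtain the Hermite form in $\tilde O(m^\omega nd)$. For a general shift, once the columns containing pivots are known, their cost in terms of $m,n,d,s$ is
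$$\tilde O\big(m^{\omega-1}n\,\min(md,\ d+\max s-\min s)\big).\tag{1}$$
They also show that a Hermite form can have $\Omega(m^2(n-m)d)$ coefficients.

Two obstructions to improving (1) are therefore known: matrix multiplication and the size of the output. For inversion, an algorithm quasi-linear in the worst-case output size exists [ZLS15], so one may hope that there is no third obstruction. We show that there is one unless $\omega=2$, and we measure it for every shift.

Let $\sigma_1\ge\dots\ge\sigma_n$ be the entries of $s$ in sorted order. For $1\le q\le m$ and $1\le k\le n-m$, put
$$\delta_{q,k}=\min(qd,\ d+\sigma_q-\sigma_{n+1-k}),$$
so that $d\le\delta_{q,k}\le qd$. Define
$$\Gamma(s)=d\,\rho(m,m,n)+\max_{q,k}\ \delta_{q,k}\,\rho\!\left(q,\frac{qd}{\delta_{q,k}},k\right).$$

**Theorem 1.1.** *Let $3\le m<n$, $d\ge1$ and $s\in\mathbb Z^n$. Consider the computation of the $s$-Popov form of full rank matrices in $\mathbb K[x]^{m\times n}$ of degree at most $d$.*

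1. *If $\mathbb K$ is infinite, every deterministic or randomized algebraic algorithm (see Section 3) uses $\Omega(\Gamma(s))$ multiplications and divisions in the worst case. The implied constant is absolute. This holds even for an algorithm designed for this one shift and given the pivot support.*
2. *For every field and every $\varepsilon>0$, there is a deterministic algorithm, taking the matrix and the shift as input, which uses $O((nd)^\varepsilon\,\Gamma(s))$ operations in $\mathbb K$.*

For the Popov form, $\Gamma(s)=\Theta(d\,\rho(m,m,n))$. Thus the algorithm of [NRS18] has the optimal exponent when $n=O(m)$, and for wider matrices the only possible gain is the one offered by rectangular multiplication. For the Hermite form, $\Gamma(s)=\Theta(m^\omega d+m^2(n-m)d)$. The table gives further values, for $n=2m$ and integers $1\le\mu,q,k\le m$.

| Shift | Order of $\Gamma(s)$ | Bound (1) |
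|---|---|---|
| zero | $m^\omega d$ | $m^\omega d$ |
| $m$ entries $(\mu-1)d$, the others $0$ | $\mu d\,\rho(m,m/\mu,m)$ | $\mu\, m^\omega d$ |
| Hermite | $m^3d$ | $m^{\omega+1}d$ |
| $q$ entries $md$, the others $0$ | $(m^\omega+q^2m)d$ | $m^{\omega+1}d$ |
| $k$ entries $-md$, the others $0$ | $(m^\omega+km^2)d$ | $m^{\omega+1}d$ |

The last two lines show that the amplitude $\max s-\min s$ does not determine the complexity.

Our second result concerns the *size* of the form, that is, the sum of $1+\deg p$ over its nonzero entries $p$. Put
$$\Psi(s)=mnd+\max_{q,k}\ qk\,\delta_{q,k}.$$

**Theorem 1.2.** *Over any field, and for $m,n,d,s$ as in Theorem 1.1, the largest size of the $s$-Popov form of a full rank $m\times n$ matrix of degree at most $d$ is in $\Omega(\Psi(s))$ and in $O(\Psi(s)\log m\log n)$.*

Comparing the two theorems reveals the third obstruction. It occurs at shifts between those of the Popov and Hermite forms.

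**Corollary 1.3.** *Let $\mathbb K$ be infinite, $m\ge3$ and $n=2m$. Let $s$ have $m$ entries equal to $(\lceil m^{\omega-2}\rceil-1)d$ and $m$ entries equal to $0$. The $s$-Popov forms of full rank matrices of degree at most $d$ all have size $O(m^\omega d)$, yet computing them requires*
$$\Omega\big(m^{\omega+(\omega-2)(3-\omega)/3}\,d\big)$$
*operations in the worst case. The cost $m^{\omega-1}nd$ plus the worst-case size of the form is attainable for all shifts, within a factor $O((nd)^\varepsilon)$ for every $\varepsilon>0$, if and only if $\omega=2$.*

The preprint [Ope26] gives $\omega\le9/4$ over $\mathbb C$, and [Che26] cites a later preprint stating equality. Our proofs use neither statement. For $\omega=9/4$, the excess factor in the corollary is $m^{1/16}$.

For the lower bound (Section 3), we hide in the normal form a product with small inner dimension and with degree much larger than $d$. The factors are stored in the input by partial linearization, as in [GSSV12]. The rest of the paper shows that no input is essentially harder. Section 4 bounds the row degrees and the minors of the form in terms of the shift. Section 5 finds the pivots. Section 6 writes the pivot-free part of the form as a short sum of products of the kind used in the lower bound.

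This last decomposition is close in spirit to Storjohann's outer product formula for the adjoint [Sto15]. A cost of the shape $\mu\,\rho(m,m/\mu,m)$ also appears in the work of Karczmarz and Sankowski [KS23], as an upper bound for computing the first $\mu$ powers of a generic constant matrix from its Frobenius form. Here we need neither genericity nor randomization.

## 2 Preliminaries

### 2.1 Basic notation

We write $M_{I,J}$ for a submatrix, with $*$ standing for all indices. The tuple of row degrees of $M$ is $\mathrm{rdeg}(M)$, and $|v|$ is the sum of a tuple $v$.

Rational functions are expanded in powers of $1/x$, and $\deg(f/g)=\deg f-\deg g$. The polynomial part of a rational matrix $S$ is $\lfloor S\rfloor$.

We say that a task costs $\lesssim f$ if, for every $\varepsilon>0$, it has a deterministic algorithm using $O((nd)^\varepsilon f)$ operations. Here $n$ and $d$ always refer to the original input.

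### 2.2 Pivots and shifted Popov forms

The *$s$-degree* of a nonzero vector $v\in\mathbb K(x)^{1\times n}$ is $\max_j(\deg v_j+s_j)$. Its *$s$-pivot* is the largest index $j$ attaining this maximum. The tuple of $s$-degrees of the rows of a matrix is denoted by $\mathrm{rdeg}_s$.

A polynomial matrix without zero rows is in *$s$-Popov form* if its pivots increase from row to row, its pivot entries are monic, and each pivot entry has larger degree than the other entries of its column.

Let $P$ be the $s$-Popov form of $M$. The set $\pi$ of its $m$ pivots is the *$s$-pivot support* of $M$. We use the following facts; see [NRS18, Secs. 2 and 5].

- **(P1)** The pivot of every nonzero vector in the $\mathbb K(x)$-span of the rows of $M$ belongs to $\pi$.
- **(P2)** A vector of $s$-degree at most $\theta$ in the row space of $M$ is a combination of the rows of $P$ of $s$-degree at most $\theta$.
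- **(P3)** The matrix $M_{*,\pi}$ is nonsingular and has $s_\pi$-Popov form $P_{*,\pi}$, whose column degrees sum to at most $md$. We have $M=UP$, where $U=M_{*,\pi}P_{*,\pi}^{-1}$ is unimodular.
- **(P4)** $\deg P\le d+\max s-\min s$.

A nonsingular matrix $R$ in shifted Popov form, with column degrees $c_j$, can be written as
$$R=\bar R(1/x)\,\mathrm{diag}(x^{c_j}),\qquad \bar R\text{ polynomial},\quad \bar R(0)=\mathrm{Id},\quad\deg\bar R\le\deg R.\tag{2}$$
Hence $\deg R^{-1}\le0$. In particular, $\deg U\le d$ in (P3).

### 2.3 Rectangular products

We refer to [LR83] and [BCS97, Chap. 15] for this subsection. The function $\rho$ is symmetric, nondecreasing in each argument, and submultiplicative. It satisfies $\rho(a,a,a)=a^\omega$ and $\rho(a,1,c)=ac$. Consequently, for $\mu\ge1$,
$$\rho(\mu a,b,c)\le\mu\,\rho(a,b,c),\qquad \rho(a,b,c)\ge(abc)^{\omega/3}.\tag{3}$$

Schönhage's asymptotic sum inequality [Sch81], in its rectangular form, bounds the rank of $\ell$ independent products:
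$$\mathrm{rk}\big(\langle a,b,c\rangle^{\oplus\ell}\big)\ge\ell\,\rho(a,b,c).\tag{4}$$
Such a direct sum is a restriction of $\langle\ell a,\ell b,c\rangle$, obtained by taking the left factor block diagonal. Applying this to $N$th powers and letting $N$ grow gives, for real $\mu\ge1$,
$$\mu\,\rho(a,b,c)\le\rho(\mu a,\mu b,c).\tag{5}$$

Finally, with fast polynomial arithmetic [CK91], an $a\times b$ by $b\times c$ product in degree $O(\ell)$ costs $O((abc\ell)^\varepsilon\,\ell\,\rho(a,b,c))$. This is uniform in the dimensions. Indeed, rounding their logarithms in base $\max(a,b,c,2)$ up to multiples of $\varepsilon/6$ leaves finitely many triples of exponents.

### 2.4 Computational tools

**Theorem 2.1** ([NV17]; [NRS18, Thm. 2.2 and Lem. 6.2]). *Let $A\in\mathbb K[x]^{m\times m}$ be nonsingular of degree at most $d$. For any shift, its shifted Popov form $R$ and the quotient $AR^{-1}$ can be computed at cost $\lesssim m^\omega d$.*

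**Theorem 2.2** ([ZLS12]; [LNVZ22, Thms. 3.3 and 4.1]). *Let $F\in\mathbb K[x]^{m\times h}$ with $h\le m$ and $m=O(h)$. Let $v\in\mathbb Z_{\ge0}^m$ satisfy $v\ge\mathrm{rdeg}(F)$. A left kernel basis $N$ of $F$ with $|\mathrm{rdeg}_v(N)|\le|v|$ can be computed deterministically in $\tilde O(m^{\omega-1}(m+|v|))$ operations.*

**Theorem 2.3** (series solution, [Sto03]). *Let $A\in\mathbb K[x]^{m\times m}$ have degree at most $d$, with $A(0)$ invertible. Let $Y\in\mathbb K[x]^{m\times r}$ have degree less than $\ell$, where $\ell\ge d$ and $r\ell=O(md)$. Then $A^{-1}Y\bmod x^\ell$ can be computed at cost $\lesssim m^\omega d$.*

## 3 Lower bounds via embedded matrix products

Fix $m,n,d,s$. A deterministic algebraic algorithm is a finite computation tree. It starts from the coefficients of $M$ and arbitrary constants, performs the operations $+,-,\times,/$, and branches on tests for zero. Each leaf designates computed values or constants as the coefficients of the output.

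A randomized algorithm is a finite family of such trees, one for each outcome of its random choices. Its cost is the largest cost of these trees. We only require that each input be solved by at least one of them. This covers both Monte Carlo and Las Vegas algorithms.

The first lemma combines classical facts.

**Lemma 3.1.** *Let $\mathbb K$ be infinite. An algorithm which multiplies all pairs $A\in\mathbb K[x]^{p\times r}$ and $B\in\mathbb K[x]^{r\times k}$ of degree less than $\ell$ uses at least $\frac12\ell\,\rho(p,r,k)$ multiplications and divisions.*

*Proof.* Each path of each tree outputs rational functions of the coefficients of $A$ and $B$. If these differ from the coefficients of $AB$, the path is correct only on a subset of a hypersurface. Finitely many hypersurfaces cannot cover an affine space over $\mathbb K$. Hence some path computes the bilinear map $(A,B)\mapsto AB$ identically.

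Suppose this path has $L$ multiplications and divisions. Then the map has rank at most $2L$ ([Str73]; [BCS97, Sec. 14.1]). By interpolation, the values of $A$ and $B$ at $\ell$ distinct points can be prescribed freely. So the map restricts to $\langle p,r,k\rangle^{\oplus\ell}$, and (4) applies. ∎

In this section we display columns in decreasing lexicographic order of the pairs $(s_j,j)$. If column $i$ is displayed before column $j$, and a vector $v$ with $v_i\ne0$ satisfies
$$\deg v_j\le\deg v_i+(s_i-s_j)/2,\tag{6}$$
then $j$ is not the pivot of $v$. Indeed, either $s_i>s_j$ and entry $i$ has strictly larger shifted degree, or $s_i=s_j$ and $i>j$.

We say that $s$ *encodes* $(p,r,k;\ell)$ if one can associate to each pair $(A,B)$ as in Lemma 3.1 a full rank $m\times n$ matrix $M$ of degree at most $d$ such that:

- each coefficient of $M$ is a fixed constant or, up to a fixed sign, a fixed coefficient of $A$ or $B$;
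- the $s$-pivot support of $M$ does not depend on $(A,B)$;
- $AB$ occupies a fixed set of positions in the $s$-Popov form of $M$.

**Lemma 3.2.** *Let $2\le q\le m$, $1\le k\le n-m$ and $\delta=\delta_{q,k}$. Then $s$ encodes $(p,r,k;\ell)$ for some positive integers*
$$p\ge q/3,\qquad r\ge qd/(8\delta),\qquad\ell\ge\delta/8.$$

*Proof.* Put
$$c=\lfloor d/2\rfloor,\qquad e=\lceil d/2\rceil,\qquad\ell=\lceil\delta/8\rceil,\qquad u=\lceil\ell/e\rceil.$$
We have $u=\lceil\delta/(8e)\rceil\le\lceil\delta/(4d)\rceil$. Since $d\le\delta\le qd$, this gives $u\le\delta/d$ and $2u-1\le2\lceil q/4\rceil-1\le\lceil q/2\rceil$. Define
$$p=\lfloor q/2\rfloor,\qquad r=\left\lfloor\frac{\lceil q/2\rceil}{2u-1}\right\rfloor\ge1.$$
Then $r\ge q/(8u)\ge qd/(8\delta)$ and $(2u-1)r+p\le q$.

Write $A=\sum_{0\le i<u}x^{ie}A_i$ and $B=\sum_{0\le i<u}x^{ie}B_i$, with slices of degree less than $e$. Set $B_i=0$ for $i<0$, and $Z_0=0$. Consider the following system, whose unknowns are $r\times k$ blocks $Z_1,\dots,Z_{2u-1}$ and a $p\times k$ block $Y$:
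$$Z_i-x^eZ_{i-1}=B_{u-i}\quad(1\le i\le2u-1),\qquad Y-\sum_{0\le i<u}A_iZ_{u+i}=0.$$
The first $u$ equations rebuild $Z_u=B$ by Horner's rule. The next ones give $Z_{u+i}=x^{ie}B$, and the last gives $Y=AB$. Since $(u-1)e\le\ell-1$, all blocks have degree at most $2\ell-2$.

Add unknown rows, each required to be zero, until there are $q$ rows. The system now reads $UX=F$, where $U$ is $q\times q$ unit lower triangular and $U,F$ have degree at most $e$. With block columns of widths $q$, $m-q$, $n-m-k$ and $k$, let
$$M=\begin{bmatrix}x^cU&0&0&F\\0&\mathrm{Id}&0&0\end{bmatrix},\qquad P=\begin{bmatrix}x^c\,\mathrm{Id}&0&0&X\\0&\mathrm{Id}&0&0\end{bmatrix}.$$
Then $\deg M\le d$ and $M=\mathrm{diag}(U,\mathrm{Id})\,P$.

Let $a=\sigma_q-\sigma_{n+1-k}\ge0$. Since $\delta\le d+a$,
$$\deg X\le2\ell-2\le(\delta-1)/4\le(d-1+a)/4\le c+a/2.$$
By (6), the pivots of $P$ are its displayed diagonal entries. They are monic and are the only nonzero entries in their columns. Hence $P$ is the $s$-Popov form of $M$, up to a row permutation depending only on $s$. It contains $Y=AB$. ∎

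When $n-m$ is small, the pivot columns themselves can dominate the cost. We cover this case with a reduction of the kind given in [SS11, Thm. 22], arranged to work for any shift.

**Lemma 3.3.** *Let $m\ge3$, $p=\lfloor m/3\rfloor$ and $\ell=\lceil d/3\rceil$. Every shift encodes $(p,p,p;\ell)$.*

*Proof.* Let $c=2\ell-1$. The matrices
$$\begin{bmatrix}x^c\mathrm{Id}&-x^cA&0\\0&x^c\mathrm{Id}&B\\0&0&x^c\mathrm{Id}\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}x^c\mathrm{Id}&0&AB\\0&x^c\mathrm{Id}&B\\0&0&x^c\mathrm{Id}\end{bmatrix}$$
have the same row space, and the first has degree at most $3\ell-2\le d$. Extend both by a diagonal identity block of order $m-3p$ and by $n-m$ zero columns. Since $B$ and $AB$ have degree less than $c$, (6) shows that the second matrix is in $s$-Popov form up to the order of its rows. ∎

*Proof of the lower bounds in Theorems 1.1 and 1.2.* If $s$ encodes $(p,r,k;\ell)$, an algorithm for the $s$-Popov form computes the corresponding product with no further multiplication. The pivot support is constant on these inputs, so supplying it does not help.

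For $q\ge2$ and $\delta=\delta_{q,k}$, Lemmas 3.1 and 3.2 and (3) give the lower bound
$$\tfrac12\ell\,\rho(p,r,k)\ge\tfrac1{384}\,\delta\,\rho(q,qd/\delta,k).$$
By (3) again, $\delta\,\rho(q,qd/\delta,k)\ge d\,\rho(q,q,k)$. The choice $(q,k)=(m,n-m)$ therefore gives $\Omega(d\,\rho(m,m,n-m))$, while Lemma 3.3 gives $\Omega(m^\omega d)$. Since $n\le2\max(m,n-m)$, together they give $\Omega(d\,\rho(m,m,n))$. This also covers the terms with $q=1$, which equal $dk$. Theorem 1.1(1) follows.

For the size, let the first column of $A$ and the first row of $B$ have all entries equal to $x^{\ell-1}$, and let all other entries be zero. Over any field, $AB$ then has size at least $pk\ell$. The two lemmas give forms of size $\Omega(qk\,\delta_{q,k})$ for $q\ge2$, and of size $\Omega(m^2d)$. These imply $\Omega(mnd)$ as above, and hence $\Omega(\Psi(s))$. ∎

## 4 Degree bounds for a given shift

Let $P$, $\pi$ and $U$ be as in (P3), and let $(t_1,\dots,t_m)=\mathrm{rdeg}_s(P)$.

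### 4.1 Rows and minors

We first show that many rows of large degree require many large entries in the shift.

**Lemma 4.1.** *For $1\le q\le m$, at most $2(q-1)$ indices $i$ satisfy $t_i>\sigma_q+2d$.*

*Proof.* Choose $q-1$ columns with the largest shifts. Consider the vectors $\lambda\in\mathbb K[x]^{1\times m}$ of degree less than $d$ such that $\lambda M$ vanishes on these columns. There are $md$ unknown coefficients and at most $2d(q-1)$ linear conditions. So these vectors form a $\mathbb K$-space of dimension at least $d(m-2(q-1))$.

Let $\nu$ be the dimension of their $\mathbb K(x)$-span. Projection on some $\nu$ coordinates is injective on this span, so the $\mathbb K$-space has dimension at most $\nu d$. Hence $\nu\ge m-2(q-1)$.

The vectors $\lambda M$ span a $\mathbb K(x)$-space of dimension $\nu$ and have $s$-degree at most $\sigma_q+2d$. By (P2), at least $\nu$ rows of $P$ have $s$-degree at most $\sigma_q+2d$. ∎

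The next lemma shows that if few rows have large degree, then all minors have small degree.

**Lemma 4.2.** *Let $U$ be unimodular, let $U$ and $B$ be polynomial matrices of degree at most $d$, and let $X=U^{-1}B$. Suppose that at most $h$ rows of $X$ have degree greater than a real number $\theta\ge0$. Then every $r\times r$ minor of $X$ has degree at most $hd+r\theta$.*

*Proof.* Let $H$ be the set of these rows and $H^c$ its complement. We may assume $h=\#H\ge1$. The matrix
$$U_{*,H}X_{H,*}=B-U_{*,H^c}X_{H^c,*}$$
has degree at most $d+\theta$. Selecting $h$ independent rows of $U_{*,H}$ gives $U_0X_{H,*}=N$, where $U_0$ is nonsingular of degree at most $d$ and $\deg N\le d+\theta$.

An $r'\times r'$ minor of $X_{H,*}$ is, up to sign, a maximal minor of $U_0^{-1}[U_0\ \ N]$ involving $r'$ columns of $N$. Its degree is thus at most
$$(h-r')d+r'(d+\theta)-\deg\det U_0\le hd+r'\theta.$$
The rows outside $H$ have degree at most $\theta$. Laplace expansion along them gives the claim. ∎

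Taking $\theta=0$ and $h=m$ shows in particular that all minors of $X$ have degree at most $md$.

### 4.2 Blocks of pivot-free columns

List the $n-m$ columns outside $\pi$ by nondecreasing shift. For each power of two $k\le n-m$, let $E_k$ consist of the columns in positions $k,\dots,\min(2k-1,n-m)$ of this list. It has at most $k$ elements, all with shift at least $\sigma_{n+1-k}$.

Fix such a $k$, and put
$$B=M_{*,E_k},\qquad X=P_{*,E_k}=U^{-1}B,\qquad g_q=d+\sigma_q-\sigma_{n+1-k}.$$
Thus $\delta_{q,k}=\min(qd,g_q)$. Define
$$D=\min\Big(md,\ \min_{1\le q\le m}\big(2g_q+2(q-1)d\big)\Big).$$
For real $\theta\ge0$, define
$$H(\theta)=\begin{cases}\{i: t_i-\sigma_{n+1-k}>\theta\}&\text{if }\theta<D,\\ \emptyset&\text{otherwise,}\end{cases}\qquad h(\theta)=\#H(\theta).$$
These sets shrink as $\theta$ grows. They can be read off from $s$ and $P_{*,\pi}$, without knowing $X$.

**Lemma 4.3.** *The rows of $X$ outside $H(\theta)$ have degree at most $\theta$. If $H(\theta)\ne\emptyset$, there is $q\in\{1,\dots,m\}$ such that*
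$$h(\theta)\le2q\qquad\text{and}\qquad\theta\le4\delta_{q,k}.$$

*Proof.* Row $i$ of $X$ has degree at most $t_i-\sigma_{n+1-k}$. We have $2g_q\ge\sigma_q+2d-\sigma_{n+1-k}$, so by Lemma 4.1 this bound exceeds $2g_q$ for at most $2(q-1)$ rows. Lemma 4.2 with $r=1$ then gives $\deg X\le2g_q+2(q-1)d$ for each $q$. Hence $\deg X\le D$, which proves the first claim.

Now suppose $H(\theta)\neq\emptyset$, so that $\theta<D$. Let $q_0=\lceil h(\theta)/2\rceil$. As $h(\theta)>2(q_0-1)\ge h(2g_{q_0})$, we have $\theta<2g_{q_0}$. Let $q\le m$ be the largest index with $g_q\ge\theta/4$. Then $q\ge q_0$, and so $h(\theta)\le2q$.

It remains to show that $qd\ge\theta/4$. If $q=m$, this follows from $\theta<D\le md$. Otherwise
$$\theta<D\le2g_{q+1}+2qd<\theta/2+2qd,$$
which gives the same conclusion. ∎

*Proof of the upper bound in Theorem 1.2.* By (P3), the pivot columns have size $O(m^2d)$. In a block $X$, the rows of degree at most $d$ contribute $O(mkd)$. For $\theta\in\{d,2d,4d,\dots\}$, the rows with degree in $(\theta,2\theta]$ contribute $O(k\,h(\theta)\,\theta)$, which is $O(\Psi(s))$ by Lemma 4.3. There are $O(\log m)$ values of $\theta$ below $md$, and $O(\log n)$ blocks. ∎

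## 5 Computing the shifted pivot support

Section 6 needs pivot supports for arbitrary shifts at cost $\lesssim d\,\rho(m,m,n)$. We obtain them by elimination with kernel bases. We proceed by rows, as [LNVZ22] does for the column rank profile. The shift is consulted only for single rows, so its entries do not affect the cost.

> **Algorithm 1: ShiftedPivotSupport**
>
> *Input:* $M\in\mathbb K[x]^{m\times n}$ of rank $m$; a shift $s$.
> *Parameter:* an integer constant $b\ge2$.
> *Output:* the $s$-pivot support of $M$.
>
> 1. If $m=1$, return the set containing the $s$-pivot of the only row.
> 2. $M_1\leftarrow$ the $\lceil m/b\rceil$ rows of $M$ of smallest degree.
> 3. $J\leftarrow$ ShiftedPivotSupport$(M_1,s)$.
> 4. $N\leftarrow$ a left kernel basis of $M_{*,J}$ from Theorem 2.2, with $v=\mathrm{rdeg}(M)$.
> 5. Return $J\ \cup$ ShiftedPivotSupport$(NM,s)$.

**Proposition 5.1.** *Algorithm 1 is correct. If $\deg M\le d$ and $b$ is chosen suitably in terms of $\varepsilon$, it costs $\lesssim d\,\rho(m,m,n)$.*

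*Proof.* Let $h=\lceil m/b\rceil$. By (P3) applied to $M_1$, the matrix $M_{*,J}$ has rank $h$. So $NM$ has $m-h$ independent rows and vanishes on $J$. The two recursive calls return disjoint sets of sizes $h$ and $m-h$. By (P1), both lie in the pivot support of $M$. This proves correctness.

*Cost of one call.* Call $w=m+|v|$ the *weight* of the call, and let $e=\lceil w/m\rceil$. Step 4 costs $\lesssim m^{\omega-1}w$.

To form $NM$, define the level of an integer $z\ge0$ as the least $i\ge0$ with $z\le2^ie$. Group the rows of $M$ by the level of their degree, and the rows of $N$ by the level of their $v$-degree. Both degree sums are at most $w$, so each matrix has at most $2m/2^i$ rows of level $i$.

Consider the block of $N$ whose rows have level $i$ and whose columns correspond to the rows of $M$ of level $j$. It is zero unless $j\le i$, and it has degree at most $2^ie$. Cut it into slices of degree less than $2^je$ and stack them, which gives at most $4m/2^j$ rows. By (5) and (3), multiplying by the corresponding rows of $M$ costs
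$$\lesssim2^je\,\rho(4m/2^j,4m/2^j,n)\le16\,e\,\rho(m,m,n).$$
There are $O(\log^2 (2m))$ blocks. Apart from recursion, the call thus costs $\lesssim w\,\rho(m,m,n)/m$.

*Cost of all calls.* By (5), $\rho(m,m,n)/m$ is nondecreasing in $m$. The initial weight is at most $m(d+1)$. It therefore suffices to show that the weights of all calls sum to $O(m^\varepsilon w)$.

Let $0<\varepsilon\le1$, choose $b$ with $(2/b)^\varepsilon\le\varepsilon/2$, and put $\kappa=2b/\varepsilon$. We prove the bound $\kappa m^\varepsilon w$ by induction on $m$. With $\alpha=h/m$, the two recursive calls have weights at most $\alpha w$ and $w$. The first bound holds by the choice of $M_1$, and the second by Theorem 2.2.

If $m<b$, there are $2m-1\le\kappa$ calls in all, each of weight at most $w$. Otherwise $1/b\le\alpha\le2/b$, and the total is at most
$$w+\kappa m^\varepsilon w\big(\alpha^{1+\varepsilon}+(1-\alpha)^\varepsilon\big)\le w+\kappa m^\varepsilon w(1-\varepsilon\alpha/2)\le\kappa m^\varepsilon w.\qquad∎$$

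## 6 Shifted Popov form via products of low rank

As in [NRS18, Sec. 6], we first compute $P_{*,\pi}$ and $U$. There, the remaining columns are obtained from a truncated inverse of $U$, which accounts for the cost (1). We replace this step. We keep the notation $B$, $X$, $H(\theta)$ of Section 4.2 for one block $E_k$.

### 6.1 Decomposing a block by degree

Let $F=[U\ \ B]=U\,[\mathrm{Id}\ \ X]$. For an integer $\tau\ge d$, let $J_\tau$ be the pivot support of $F$ for the shift equal to $\tau$ on the first $m$ columns and to $0$ on the others. Put
$$I_\tau=\{1,\dots,m\}\setminus J_\tau,\qquad C_\tau=\{j\ge1:m+j\in J_\tau\},\qquad T_\tau=F_{*,J_\tau}^{-1}F.$$
The sets $I_\tau$ and $C_\tau$ have the same cardinality $r_\tau$. The matrix $X_{I_\tau,C_\tau}$ is nonsingular, because $F_{*,J_\tau}$ is. Define
$$L_\tau=X_{*,C_\tau}X_{I_\tau,C_\tau}^{-1},\qquad S_\tau=X-L_\tau X_{I_\tau,*},$$
with $S_\tau=X$ if $r_\tau=0$. The rows of $L_\tau$ in $I_\tau$ form an identity matrix, and the rows of $S_\tau$ in $I_\tau$ are zero.

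So $S_\tau$ is a Schur complement of $X$ padded with zeros. The next lemma shows that it has degree at most $\tau$, although it differs from $X$ by a matrix of small rank. Nested minors of extremal degree, which underlie the lemma, are familiar from valuated bimatroids [Mur95].

**Lemma 6.1.** *The following hold.*

1. *The matrices $T_\tau$ and $S_\tau$ have degree at most $\tau$, and $\deg L_\tau\le0$. For $i\le m$ outside $I_\tau$, row $i$ of $T_\tau$ contains row $i$ of $-L_\tau$ in the columns $I_\tau$, and row $i$ of $S_\tau$ in the columns beyond $m$.*
2. *We have $r_\tau\tau\le md$ and $r_\tau\tau\le2d\,h(\tau/2)$.*
3. *We have $S_{2\tau}=S_\tau+L_\tau\,(S_{2\tau})_{I_\tau,*}$.*

*Proof.* Index the rows of $T_\tau$ by $J_\tau$. Row $j$ has entry $1$ in column $j$ and vanishes on the rest of $J_\tau$. By (P1), its pivot is $j$. Hence its entry in column $l$ has degree at most the shift of $j$ minus the shift of $l$. In particular, $\deg T_\tau\le\tau$.

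A vector in the span of $F$ is determined by its entries in $J_\tau$. So for $i\le m$ outside $I_\tau$, row $i$ of $T_\tau$ equals
$$[\mathrm{Id}\ \ X]_{i,*}-(L_\tau)_{i,*}\,[\mathrm{Id}\ \ X]_{I_\tau,*}.$$
With the degree bounds above, this proves item 1.

Likewise, the rows of $T_\tau$ with index beyond $m$ form $X_{I_\tau,C_\tau}^{-1}[\mathrm{Id}\ \ X]_{I_\tau,*}$. Their entries in the columns $I_\tau$ show that $\deg X_{I_\tau,C_\tau}^{-1}\le-\tau$. Therefore
$$\deg\det X_{I_\tau,C_\tau}\ge r_\tau\tau.$$
By Lemmas 4.2 and 4.3, this degree is at most $md$, and also at most $d\,h(\tau/2)+r_\tau\tau/2$. This proves item 2.

A vector whose pivot lies beyond column $m$ keeps this pivot when the first $m$ shifts decrease. Hence $C_{2\tau}\subseteq C_\tau$. The linear map $\Pi:Y\mapsto Y-L_\tau Y_{I_\tau,*}$ annihilates $X_{*,C_\tau}$. It thus annihilates $X-S_{2\tau}$, whose columns are combinations of those of $X_{*,C_{2\tau}}$. So $\Pi(S_{2\tau})=\Pi(X)=S_\tau$, which is item 3. ∎

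Let $\mathcal T=\{2^id: i\ge0,\ 2^i\le m\}$. By item 2, we have $r_\tau=0$ and $S_\tau=X$ as soon as $\tau>md$. For $\tau\in\mathcal T$, let $\tilde L_\tau$ consist of the terms of $L_\tau$ of degree at least $-2\tau$, and let
$$Y_\tau=\lfloor(S_{2\tau})_{I_\tau,*}\rfloor.$$
By item 1, the matrix $L_\tau(S_{2\tau})_{I_\tau,*}-\tilde L_\tau Y_\tau$ has negative degree. Summing item 3 over $\mathcal T$ and taking polynomial parts gives
$$X=\lfloor S_d\rfloor+\sum_{\tau\in\mathcal T}\lfloor\tilde L_\tau Y_\tau\rfloor.\tag{7}$$
The first term has degree at most $d$, and the term of index $\tau$ has degree at most $2\tau$.

### 6.2 Computing the factors and their products

Expanding all of $T_\tau$ would be too expensive. However, the factors in (7) involve only a few of its rows and columns.

**Lemma 6.2.** *Let $A\in\mathbb K[x]^{m\times m}$ be nonsingular, let $F\in\mathbb K[x]^{m\times n'}$ with $n'\le n$, and let both have degree at most $d$. Suppose that $T=A^{-1}F$ has degree at most $\tau$, where $\tau\ge d$ is an integer. Let $r\ge1$ satisfy $r\tau\le2md$. The terms of degree at least $-2\tau$ in any $r$ rows, or any $r$ columns, of $T$ can be computed at cost $\lesssim d\,\rho(m,m,n)$.*

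*Proof.* By Theorem 2.1, compute the Popov form $R$ of $A$ and the unimodular matrix $V=AR^{-1}$. Both have degree at most $d$. The matrix $Z=V^{-1}F=RT$ is polynomial of degree at most $2\tau$, and $T=R^{-1}Z$. Theorem 2.3 applies to $V$ in the variable $x$. It also applies to the matrix $\bar R$ of (2) in the variable $y=1/x$, and to the transposes of both.

For a set $C$ of $r$ columns, first compute $Z_{*,C}=V^{-1}F_{*,C}\bmod x^{2\tau+1}$. Then compute
$$\bar R(y)^{-1}\,y^{2\tau}Z_{*,C}(1/y)\bmod y^{4\tau+1}.$$
Multiplying row $j$ of the result by $x^{2\tau-c_j}$ gives $T_{*,C}$ with an error of degree less than $-2\tau$.

For a set $I$ of $r$ rows, compute the rows $I$ of $\bar R^{-1}\bmod y^{4\tau+1}$. They yield the matrix $G$ formed by the terms of $(R^{-1})_{I,*}$ of degree at least $-4\tau$. The difference $GZ-T_{I,*}$ has degree less than $-2\tau$, so it suffices to find $GZ$. The matrix $x^{4\tau}GZ$ is polynomial of degree at most $6\tau$. It therefore equals $WF\bmod x^{6\tau+1}$, where
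$$W=x^{4\tau}GV^{-1}\bmod x^{6\tau+1}.$$

Each of these series solutions has $r$ right-hand sides and precision $O(\tau)$, and so costs $\lesssim m^\omega d$. Finally, cut $W$ into slices of degree less than $d$ and stack them. This gives $O(r\tau/d)=O(m)$ rows, so the product $WF$ costs $\lesssim d\,\rho(m,m,n)$. ∎

We evaluate (7) one range of degrees at a time, using a slicing of polynomials similar to that in [KS23, Sec. 4].

**Lemma 6.3.** *Let $\theta\le\tau$ belong to $\mathcal T$, and suppose $r_\tau\ge1$. Given $\tilde L_\tau$ and $Y_\tau$, any $\theta+1$ consecutive coefficients of any $p\ge1$ rows of $\tilde L_\tau Y_\tau$ can be computed at cost $\lesssim\theta\,\rho(p,\,3r_\tau\tau/\theta,\,k)$.*

*Proof.* Write $Y_\tau=\sum_{j=0}^{2\tau/\theta}x^{j\theta}Y^{(j)}$ with $\deg Y^{(j)}<\theta$. Let the required degrees be $\nu,\dots,\nu+\theta$. Let $L^{(j)}$ consist of the terms of $x^{j\theta}\tilde L_\tau$ with degree in $[\nu-\theta,\nu+\theta]$, in the chosen rows. The required coefficients agree with those of $\sum_jL^{(j)}Y^{(j)}$. Up to a power of $x$, this sum is a single polynomial matrix product in degree $O(\theta)$. Its inner dimension is $r_\tau(2\tau/\theta+1)\le3r_\tau\tau/\theta$. ∎

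### 6.3 The algorithm

> **Algorithm 2: RectangularShiftedPopov**
>
> *Input:* $M\in\mathbb K[x]^{m\times n}$ of rank $m<n$; an integer $d\ge\max(1,\deg M)$; a shift $s$.
> *Output:* the $s$-Popov form $P$ of $M$.
>
> 1. $\pi\leftarrow$ ShiftedPivotSupport$(M,s)$.
> 2. Compute $P_{*,\pi}$ and $U=M_{*,\pi}P_{*,\pi}^{-1}$ by Theorem 2.1.
> 3. For each block $E_k$, with $F=[U\ \ M_{*,E_k}]$:
>    - (a) Compute $J_\tau$ for $\tau\in\mathcal T\cup2\mathcal T$ by Algorithm 1.
>    - (b) Compute $\lfloor S_d\rfloor$, and $\tilde L_\tau,Y_\tau$ for $\tau\in\mathcal T$ with $r_\tau\ge1$, by Lemma 6.2.
>    - (c) Compute the coefficients of degree $0,\dots,d$ of all rows of (7), by Lemma 6.3.
>    - (d) For each $\theta\in\mathcal T$ with $H(\theta)\ne\emptyset$, compute the coefficients of degree $\theta+1,\dots,2\theta$ of the rows $H(\theta)$ of (7), by Lemma 6.3.
>    - (e) Store these coefficients in $P_{*,E_k}$. Its other coefficients are zero.
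> 4. Return $P$.

**Proposition 6.4.** *Algorithm 2 is correct and costs $\lesssim\Gamma(s)$.*

*Proof.* By (P3), Step 2 finds the pivot columns, and each remaining block is given by (7). The ranges in Steps 3(c) and 3(d) cover all degrees up to $md\ge\deg X$. By Lemma 4.3, the coefficients skipped in Step 3(d) are zero. This proves correctness.

There are only logarithmically many values of $k$, $\tau$ and $\theta$, so it suffices to bound the cost for one choice of them. Steps 1, 2 and 3(a) cost $\lesssim d\,\rho(m,m,n)$, by Proposition 5.1 and Theorem 2.1.

In Step 3(b), Lemma 6.1(1) lets us read:

- $\lfloor S_d\rfloor$ from the $m$ rows of $T_d$;
- $\tilde L_\tau$ from $r_\tau$ columns of $T_\tau$;
- $Y_\tau$ from at most $r_\tau$ rows of $T_{2\tau}$.

Since $r_\tau\tau\le md$, Lemma 6.2 applies in each case, at cost $\lesssim d\,\rho(m,m,n)$. The same inequality bounds the cost of Step 3(c) by $\lesssim d\,\rho(m,3m,k)\le3d\,\rho(m,m,n)$.

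Consider Step 3(d) for a given $\theta$. Only the terms of (7) with $\tau\ge\theta$ can have degree above $\theta$. Since $H(\theta/2)\supseteq H(\theta)\ne\emptyset$, Lemma 4.3 applied to $\theta/2$ provides $q$ such that, with $\delta=\delta_{q,k}$,
$$h(\theta)\le h(\theta/2)\le2q\qquad\text{and}\qquad\theta\le8\delta.$$
For $\tau\ge\theta$, Lemma 6.1(2) gives
$$r_\tau\tau\le2d\,h(\tau/2)\le2d\,h(\theta/2)\le4qd.$$
By Lemma 6.3, and by (3) with the factors $2$ and $12\delta/\theta\ge1$, the term of index $\tau$ costs
$$\lesssim\theta\,\rho\!\left(2q,\frac{12qd}{\theta},k\right)\le24\,\delta\,\rho\!\left(q,\frac{qd}{\delta},k\right)\le24\,\Gamma(s).\qquad∎$$

This proves Theorem 1.1(2). It remains to compare cost and size.

*Proof of Corollary 1.3.* Let $\mu=\lceil m^{\omega-2}\rceil\le m$. By (P4), the form has degree at most $\mu d$, and hence size $O(m^2\mu d)=O(m^\omega d)$. On the other hand $\delta_{m,m}=\mu d$, so (3) gives
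$$\Gamma(s)\ge\mu d\,\rho(m,m/\mu,m)\ge\mu d\,(m^3/\mu)^{\omega/3}\ge m^{\omega+(\omega-2)(3-\omega)/3}\,d.$$
The lower bound follows from Theorem 1.1(1). Since $\omega<3$, it rules out the stated cost whenever $\omega>2$, already for $d=1$.

Conversely, suppose that $\omega=2$. By (3), $\rho(a,b,c)$ is then at most the product of its two largest arguments. Thus $d\,\rho(m,m,n)\le mnd$, and
$$\delta_{q,k}\,\rho(q,qd/\delta_{q,k},k)\le\max(q^2d,\ qk\,\delta_{q,k}).$$
So $\Gamma(s)=O(\Psi(s))$ for every shift, and Theorems 1.1(2) and 1.2 give the stated cost. ∎
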